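# SHARP SMOOTHNESS THRESHOLDS FOR THE ERDMANN CONDITION, AND A SARD THEOREM ALONG CURVES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $L(t,x,v)$ be a $C^1$ Lagrangian on $\mathbf R\times\mathbf R^n\times\mathbf R^n$. An arc $x$ (an absolutely continuous function on $[0,1]$) is an *extremal* if there is an arc $p$ satisfying the Euler equation

$$(1.1)\qquad p(t)=L_v(t,x(t),\dot x(t)),\quad \dot p(t)=L_x(t,x(t),\dot x(t))\quad\text{a.e.}$$

Its *energy* is $h(t)=p(t)\cdot\dot x(t)-L(t,x(t),\dot x(t))$, and the second Erdmann condition is the energy law

$$(1.2)\qquad h(t)+\int_0^tL_t(s,x(s),\dot x(s))\,ds=\text{constant}\quad\text{a.e.}$$

If $\dot x$ is absolutely continuous, (1.2) follows from (1.1) by differentiation. But when $L_{vv}$ is singular or absent, nothing forces $\dot x$ to have a derivative.

For a locally Lipschitz Hamiltonian $H$, the counterparts of (1.1) and (1.2) are the inclusions

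$$(1.3)\qquad(-\dot p,\dot x)\in\partial_{x,p}H(t,x,p)\quad\text{a.e.},$$

$$(1.4)\qquad\Big(\frac d{dt}H(t,x(t),p(t)),-\dot p,\dot x\Big)\in\partial H(t,x,p)\quad\text{a.e.},$$

where $\partial$ denotes the generalized gradient. Clarke [**5**] obtained (1.4) as a necessary condition in optimal control, one of his motives being to allow control sets that depend on the state. He stressed that the Erdmann condition is then additional information, whereas in the Pontryagin maximum principle it follows from the other conditions. He also noted that its classical derivation from the Euler equation calls for a smooth velocity.

We determine exactly how much smoothness of the *data* makes the Erdmann condition automatic. There are two answers, and both depend on a dimension.

(A) Suppose that $L$ is $C^1$, and of class $C^{n-1,1}$ in $v$, locally uniformly. Then every $C^1$ extremal satisfies (1.2), and so does every Lipschitz extremal whose energy is continuous. No convexity, nondegeneracy or minimality is required. If $L$ has only Hölder smoothness $r$ in $v$, where $1<r<n$, then Hölder continuity of $\dot x$ with exponent $\beta$ guarantees (1.2) if and only if $\beta>1/r$.

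(B) Consider a system with $m$ controls, whose control set is nonempty, locally bounded, and defined by state-dependent inequalities satisfying the Mangasarian–Fromovitz condition. Suppose that the data are $C^1$ and, if $m\ge3$, of class $C^{m-2,1}$ in the control, locally uniformly. Then every solution of (1.3) satisfies (1.4). For $m\ge3$ this fails in every lower Hölder class.

Both rest on an extension of Sard's theorem, proved in § 2. Let $\Theta(z,u)$ be $C^1$, and locally uniformly of class $C^{m-1,1}$ in $u\in\mathbf R^m$, and let $z$ be any arc. We show that for almost every $t$, every solution $u$ of $\Theta(z(t),u)=0$ satisfies

$$\Theta_z\dot z(t)\in\operatorname{Im}\Theta_u .$$

Thus the equation may be differentiated as though $u$ had a derivative, with no hypothesis on the rank of $\Theta_u$. In § 3 we deduce an envelope theorem for stationary points which need not be optimal, and apply it to the pseudo-Hamiltonian. Statement (B) is proved in § 4, and (A) in § 5.

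We now indicate the closest earlier work. For $\Theta=f(u)-z$ and $z(t)=t$, the theorem of § 2 is that of A. P. Morse [**13**] and A. Sard [**15**], in the sharp form due to S. M. Bates [**2**]. The study of critical values through Taylor polynomials on small cubes is the method of Y. Yomdin [**19**]; see [**4**] for its use at limiting smoothness. What we add is a uniform Lipschitz estimate for these values as the polynomial varies, obtained from a decomposition theorem of K. Kurdyka [**10**] [**11**]. Envelope theorems for maximizers over a fixed set are classical [**12**]. The chain rule along arcs is known for subdifferentially regular functions and for functions definable in an o-minimal structure [**3**] [**7**], and E. Pauwels [**14**] has treated definable value functions. Ours need be neither regular nor definable. D. F. M. Torres [**17**] pointed out that Lipschitz extremals can violate (1.2) by having corners. Our counterexamples are built from H. Whitney's function [**18**], and the main novelty lies in the positive statements.

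**2. A Sard theorem along curves.**

2.1. *Statement of the theorem.* Let $r>1$, and let $j$ be the largest integer strictly less than $r$. We call a function $\Theta(z,u)$ *$r$-regular in $u$* if

(R$_1$) it is $C^1$ in all its variables;

(R$_2$) its derivatives in $u$ up to order $j$ exist and are locally bounded, and those of order $j$ are Hölder continuous in $u$ with exponent $r-j$, locally uniformly in $(z,u)$.

For $r\le1$ we require only (R$_1$). For an integer $r\ge2$, (R$_2$) is thus a $C^{r-1,1}$ condition, and it holds for every $C^r$ function.

THEOREM 2.1. *Let $O$ be open in $\mathbf R^d\times\mathbf R^m$, let $k$ be an integer with $0\le k\le m$, and let $\Theta:O\to\mathbf R^l$ be $(m-k)$-regular in $u$. Let $z$ be any function from an interval to $\mathbf R^d$. Then for almost every $t$ at which $\dot z(t)$ exists, we have*

$$(2.1)\qquad\Theta_z(z(t),u)\,\dot z(t)\in\operatorname{Im}\Theta_u(z(t),u)$$

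*for every $u$ such that $\Theta(z(t),u)=0$ and $\operatorname{rank}\Theta_u(z(t),u)\ge k$.*

*Remark.* The main case is $k=0$, where the rank condition is void. If $\Theta$ and $z$ are both $C^\infty$, the result follows from Sard's theorem, since the exceptional $t$ are critical values of $(t,u,\xi)\mapsto t+\xi\cdot\Theta(z(t),u)$. In our applications $z$ contains the state and the adjoint variable, which have just one derivative however smooth the data may be, so that argument is not available.

COROLLARY 2.1. *Let $1\le k\le m$, let $f:\mathbf R^m\to\mathbf R^l$ be $(m-k+1)$-regular, and let $S$ be a $k$-dimensional $C^1$ submanifold of $\mathbf R^l$. Then for almost every $y\in S$, with respect to $k$-dimensional measure,*

$$T_yS\subset\operatorname{Im}Df(u)\quad\text{for every }u\in f^{-1}(y).$$

*Remark.* For $S=\mathbf R^l$ this is Sard's theorem, with the smoothness of [**2**]. The corollary extends at once to countably $k$-rectifiable sets, which are covered up to null sets by countably many such submanifolds.

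*Proof of the corollary.* Locally $S$ is a graph over a coordinate $k$-plane. Let $\pi$ be the projection on that plane and $\sigma$ the inverse of $\pi|_S$. By [**2**] (by [**15**] if $k=m$), the critical values of an $(m-k+1)$-regular map from $\mathbf R^m$ to $\mathbf R^k$ form a null set. Applying this to $\pi\circ f$, we find that for almost every $q$, the rank of $Df$ is at least $k$ throughout $f^{-1}(\sigma(q))$.

Let $B_i$ be the set of $q$ for which there are $u$ and $\xi$ with

$$f(u)=\sigma(q),\quad\operatorname{rank}Df(u)\ge k,\quad\xi Df(u)=0,\quad\xi\cdot\partial_i\sigma(q)=1.$$

This set is a countable union of compact sets. By Theorem 2.1 with $\Theta=f(u)-z$, it meets each line parallel to the $i$th axis in a null set. Hence each $B_i$ is null by Fubini's theorem, which proves the corollary.

2.2. *Reduction to the case $k=0$.* The set of zeros of $\Theta$ at which $\operatorname{rank}\Theta_u\ge k$ is covered by countably many neighbourhoods of the following kind. After a permutation of coordinates, $\Theta=(\Theta',\Theta'')$ and $u=(u',u'')$ with $\Theta',u'\in\mathbf R^k$, and the equation $\Theta'=0$ is equivalent to $u'=\chi(z,u'')$. By the implicit function theorem $\chi$ is $(m-k)$-regular in $u''\in\mathbf R^{m-k}$, and so is

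$$\tilde\Theta(z,u'')=\Theta''(z,\chi(z,u''),u'').$$

If $\tilde\Theta_z\dot z+\tilde\Theta_{u''}b=0$, then

$$\Theta_z\dot z+\Theta_u(\chi_z\dot z+\chi_{u''}b,\;b)=0.$$

So it suffices to prove the theorem for $\tilde\Theta$, with $k=0$. If no equations remain, there is nothing to prove. If no variables $u''$ remain, the assertion is that the derivative of $\tilde\Theta(z(t))$, where it exists, vanishes at almost every zero of this function. That is true at all zeros except the isolated ones, which are countable.

2.3. *Two lemmas on polynomials.* Cubes are closed, with sides parallel to the axes, and $\|\cdot\|_Q$ is the supremum norm on $Q$. Let $\psi$ be a $C^1$ map from a cube $Q\subset\mathbf R^m$ to $\mathbf R^l$, and let $e_1=(1,0,\dots,0)$. We call $c$ a *Lagrange value* of $\psi$ on $Q$ if there are $u\in Q$ and $a\in\mathbf R^{l-1}$ such that

$$(2.2)\qquad\psi(u)=ce_1,\qquad(1,a)D\psi(u)=0,\qquad|a|\le1.$$

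When $l=1$ these are the critical values.

LEMMA 2.1. *Given $m$, $l$ and $\nu$, there are positive constants $N$ and $K$ with the following property. For any cube $Q$, the pairs $(P,c)$, where $P$ is a polynomial map of degree at most $\nu$ and $c$ is a Lagrange value of $P$ on $Q$, can be divided into $N$ classes in such a way that*

$$|c-c'|\le K\|P-P'\|_Q$$

*whenever $(P,c)$ and $(P',c')$ are in the same class.*

*Proof.* Translations and dilations of $u$ preserve Lagrange values and supremum norms, so we may take $Q=[0,1]^m$. The set $\Sigma$ of pairs $(P,c)$ is semialgebraic. We use the standard selection and cell decomposition theorems for such sets [**8**].

Let $s\mapsto(P_s,c_s)$ be a continuous semialgebraic path in $\Sigma$. We can select $(u_s,a_s)$ satisfying (2.2) as a semialgebraic function of $s$. All these functions are $C^1$ outside a finite set. Differentiate $P_s(u_s)=c_se_1$ and multiply by $(1,a_s)$. The term containing $\dot u_s$ disappears, and we get

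$$(2.3)\qquad|\dot c_s|=|(1,a_s)\cdot\dot P_s(u_s)|\le2\|\dot P_s\|_Q .$$

In particular the Lagrange values of a fixed $P$ contain no interval, and so are finite in number. By cell decomposition, $\Sigma$ is therefore a finite union of graphs of continuous semialgebraic functions $c=\varphi(P)$.

We now invoke the following theorem ([**10**]; in this form, [**11**]). Every semialgebraic set is a finite union of semialgebraic sets, in each of which any two points are joined by a continuous semialgebraic path whose length is at most a constant times their distance. Apply this to the domain of each $\varphi$, and take as classes the parts of the graphs lying over the resulting pieces. Integrating (2.3) along the paths gives the lemma.

For a cube $Q$ of side $\rho$, set

$$\delta(\psi,Q)=\min_P\{\|\psi-P\|_Q+\rho\|D\psi-DP\|_Q\},$$

the minimum being over polynomial maps of degree at most $m$. If $m\ge2$ and $D^{m-1}\psi$ has Lipschitz constant $M$ on $Q$, Taylor's formula gives

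$$(2.4)\qquad\delta(\psi,Q)\le CM\rho^m .$$

The next lemma improves this on average, after a bounded number of subdivisions.

LEMMA 2.2. *Let $m\ge2$, $M>0$ and $\eta>0$. There is an integer $i_0$ with the following property. If $D^{m-1}\psi$ has Lipschitz constant $M$ on a cube $Q$ of side $\rho$, then for some $i\le i_0$ the subdivision of $Q$ into $2^{im}$ equal cubes $Q'$ satisfies*

$$\sum_{Q'}\delta(\psi,Q')\le\eta\rho^m .$$

*Proof.* Replacing $\psi$ by $\rho^{-m}\psi(q+\rho\,\cdot)$, where $q$ is a corner of $Q$, we may assume $Q=[0,1]^m$. Denote the sum by $S_i(\psi)$. If $Q_i(u)$ is the cube of the $i$th subdivision containing $u$, then

$$S_i(\psi)=\int_Q2^{im}\delta(\psi,Q_i(u))\,du.$$

The integrand is bounded, by (2.4). It tends to $0$ at each $u$ where $D^{m-1}\psi$ is differentiable, as we see by using the Taylor polynomial of degree $m$ at $u$. By Rademacher's theorem, $S_i(\psi)\to0$.

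Each $S_i$ is continuous in the $C^1$ norm, and is unchanged when a polynomial of degree at most $m$ is added to $\psi$. We may thus restrict attention to those $\psi$ whose derivatives of orders $0,\dots,m-1$ vanish at the origin. Since $m\ge2$, these form a compact subset of $C^1(Q)$. It is covered by finitely many of the open sets $\{S_i<\eta\}$, and the lemma follows.

2.4. *Proof of Theorem* 2.1. By § 2.2 we may assume $k=0$ and $m\ge1$. We write $|B|$ for the Lebesgue outer measure of $B\subset\mathbf R$, and $\Theta^t$ for $\Theta(z(t),\cdot)$. Let $N$ and $K$ be given by Lemma 2.1 with $\nu=m$.

Let $A$ be the set of interior points $t$ at which $\dot z(t)$ exists and the conclusion fails. For $t\in A$, choose a zero $u_t$ of $\Theta^t$ and a row vector $\xi_t$ such that, with $w_t=\Theta_z(z(t),u_t)\dot z(t)$,

$$\xi_tD\Theta^t(u_t)=0,\qquad\xi_t\cdot w_t\ne0.$$

Because $\Theta$ is $C^1$,

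$$(2.5)\qquad\Theta^s(u)-\Theta^t(u)=(s-t)(w_t+o(1))\quad\text{as }(s,u)\to(t,u_t).$$

We must show that $|A|=0$.

*Step* 1: *normalization.* Fix $t\in A$. Some invertible matrix sends $w_t$ to $-e_1$ and $\ker\xi_t$ to $e_1^\perp$. Hence there is an invertible rational matrix $R$ such that $|Rw_t+e_1|<1/(4K)$ and $\xi_tR^{-1}$ is a multiple of a vector $(1,a)$ with $|a|<1$. Replace $\Theta$, $w_t$, $\xi_t$ by $R\Theta$, $Rw_t$, $\xi_tR^{-1}$, and put

$$\psi^s=\Theta^s+se_1 .$$

By (2.5) there are a rational open interval $J$ containing $t$ and a rational cube $Q_0$ containing $u_t$ such that $z(J)\times Q_0$ has compact closure in $O$, and

$$(2.6)\qquad\|\psi^s-\psi^t\|_{Q_0}\le|s-t|/(2K)\quad\text{for all }s\in J.$$

There are only countably many triples $(R,J,Q_0)$, so we may assume that the same triple serves for all $t\in A$. Note that each $t\in A$ is now a Lagrange value of $\psi^t$, attained at $u_t$. Below, $C$ denotes constants depending only on $\Theta$, $z$ and this triple.

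*Step* 2: *a covering estimate.* We claim that for any cube $Q\subset Q_0$ and any $\theta>0$,

(2.7) the set $\{t\in A:u_t\in Q,\ \delta(\psi^t,Q)\le\theta\}$ is a union of $N$ sets of diameter at most $C\theta$.

For $t$ in this set, take a polynomial realizing $\delta(\psi^t,Q)$. Add to it an affine map so that the sum $P^t$ has the same value and derivative as $\psi^t$ at $u_t$. Then $\|P^t-\psi^t\|_Q\le(2+\sqrt m)\theta$, and $t$ is a Lagrange value of $P^t$ on $Q$. If $(P^s,s)$ and $(P^t,t)$ are in the same class of Lemma 2.1, then (2.6) gives

$$|s-t|\le K\|P^s-P^t\|_Q\le\tfrac12|s-t|+2K(2+\sqrt m)\theta .$$

This proves (2.7).

If $m=1$, the uniform continuity of $\Theta_u$ gives $\delta(\psi^t,Q)=o(\rho)$, uniformly over $t\in A$ and intervals $Q\subset Q_0$ of length $\rho$. Subdividing $Q_0$ and summing (2.7), we obtain $|A|=0$.

Assume from now on that $m\ge2$. The maps $D^{m-1}\psi^t$ have a common Lipschitz constant $M$ on $Q_0$. Summing (2.7) with the bound (2.4) would give only $|A|\le C$. We shall instead apply (2.7) twice, at two different scales.

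*Step* 3: *conclusion.* Fix $\eta>0$, let $i_0$ be given by Lemma 2.2, and choose $\epsilon\in(0,1)$ with $2^{mi_0}\epsilon^{1/2}\le\eta$. For each positive integer $q$, let $A_q$ be the set of $t\in A$ such that

$$(2.8)\qquad|\psi^s(u)-\psi^t(u)-(s-t)(w_t+e_1)|\le\epsilon|s-t|$$

for all $s\in J$ and $u\in Q_0$ with $|s-t|\le1/q$ and $|u-u_t|\le1/q$. By (2.5) the sets $A_q$ increase to $A$, so that $|A|=\lim|A_q|$.

Fix $q$, and divide $Q_0$ into equal cubes $Q$ of small side $\rho$. By (2.4) and (2.7), each set $\{t\in A_q:u_t\in Q\}$ is a union of $N$ sets of diameter at most $C\rho^m$. Let $B$ be one of these, nonempty, and fix $t\in B$. If $\rho$ is small enough in terms of $q$, then (2.8) holds for all $s\in B$ and $u\in Q$. Thus for $s\in B$ the map

$$\omega=\psi^s-\psi^t-(s-t)(w_t+e_1)$$

satisfies $\|\omega\|_Q\le C\epsilon\rho^m$, while $D^{m-1}\omega$ has Lipschitz constant $2M$. The interpolation inequality for derivatives yields

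$$\rho\|D\omega\|_Q\le C\|\omega\|_Q+C\|\omega\|_Q^{1-1/m}(M\rho^m)^{1/m}\le C\epsilon^{1/2}\rho^m .$$

Since $\delta$ is unaffected by adding constants, it follows that

$$(2.9)\qquad\delta(\psi^s,Q')\le\delta(\psi^t,Q')+C\epsilon^{1/2}\rho^m$$

for every $s\in B$ and every cube $Q'\subset Q$.

Now subdivide $Q$ as in Lemma 2.2, applied to the single map $\psi^t$. For each cube $Q'$ of this subdivision, use (2.7) with $\theta$ equal to the right side of (2.9). Adding the results, we get

$$|B|\le C\sum_{Q'}\big(\delta(\psi^t,Q')+\epsilon^{1/2}\rho^m\big)\le C(\eta+2^{mi_0}\epsilon^{1/2})\rho^m\le C\eta\rho^m .$$

There are at most $C\rho^{-m}$ sets $B$ in all. Hence $|A_q|\le C\eta$, with $C$ independent of $q$ and $\eta$. Therefore $|A|=0$, and the theorem is proved.

**3. Stationary values and the pseudo-Hamiltonian.**

3.1. *An envelope theorem without optimality.* Let $Z$ be open in $\mathbf R^d$, and let $F,g_1,\dots,g_l$ be real $C^1$ functions on $Z\times\mathbf R^m$. We call $(u,a)\in\mathbf R^m\times\mathbf R^l$ a *stationary pair* at $z$ if

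$$(3.1)\qquad F_u(z,u)=a\,g_u(z,u),\qquad a_ig_i(z,u)=0\quad(i=1,\dots,l).$$

Its *value* is $F(z,u)$, and its *slope* is $\zeta=F_z(z,u)-a\,g_z(z,u)$. The multiplier rules for equality and inequality constraints both imply (3.1). We allow $l=0$.

THEOREM 3.1. *Let $F$ and $g$ be $m$-regular in $u$, let $z$ be an arc in $Z$, and let $e:[0,1]\to\mathbf R$. Suppose that for some $R$ and almost every $t$, $e(t)$ is the value of a stationary pair at $z(t)$ with $|u|+|a|\le R$.*

(a) *For almost every $t$ at which $\dot e(t)$ exists, the slope $\zeta$ of every stationary pair at $z(t)$ with value $e(t)$ satisfies $\dot e(t)=\zeta\cdot\dot z(t)$.*

(b) *If $e$ is continuous, it is absolutely continuous.*

(c) *If $e$ has bounded variation, it is the sum of an absolutely continuous function and a jump function.*

*Proof.* (a) For each $I\subset\{1,\dots,l\}$, apply Theorem 2.1 with $k=0$ to

$$(3.2)\qquad\Theta((z,e),u)=(F(z,u)-e,\ g_I(z,u))$$

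along the curve $(z(t),e(t))$. Given a stationary pair with value $e(t)$, take $I=\{i:a_i\ne0\}$. Then $\Theta=0$, and the vector $(1,-a_I)$ annihilates $\operatorname{Im}\Theta_u$. So (2.1) gives $\zeta\cdot\dot z-\dot e=0$.

This argument applies to *arbitrary* functions $z$ and $e$, at almost every point where both are differentiable. We shall use it in that form.

(b) Let $C$ bound the slopes of the stationary pairs with $|u|+|a|\le R$ at the points of $z([0,1])$. By compactness, $e(t)$ is the value of such a pair at every point $t$ where $e$ is continuous. Put $\ell(t)=\int_0^t|\dot z|$.

We claim that $e-C\ell$ is nonincreasing. If not, it takes values $y_0<y_1$ at two times $t_0<t_1$. For $y_0<y<y_1$, let $\tau(y)$ be the first time after $t_0$ at which it equals $y$. Then $\tau$ is increasing. So $\ell\circ\tau$ and $z\circ\tau$ have bounded variation, and $|(z\circ\tau)'|\le(\ell\circ\tau)'$ a.e. Since $e(\tau(y))=y+C\ell(\tau(y))$, part (a) applied to $z\circ\tau$ and $e\circ\tau$ gives, for almost every $y$,

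$$1+C(\ell\circ\tau)'(y)=\zeta\cdot(z\circ\tau)'(y)\le C(\ell\circ\tau)'(y).$$

This is absurd, and the claim follows. The same reasoning applies to $-F$, $-a$, $-e$. Hence $|e(t)-e(s)|\le C|\ell(t)-\ell(s)|$ for all $s$ and $t$.

(c) Fill in the jumps of the curve $(t,z(t),e(t))$ by segments, and parametrize the result by arc length $\sigma$, as $(\tau,z\circ\tau,\hat e)$. Off the added segments, $\tau(\sigma)$ is a point of continuity of $e$ and $\hat e(\sigma)=e(\tau(\sigma))$. Part (a) gives $|\hat e'|\le C|(z\circ\tau)'|$ for almost every such $\sigma$. Integrating over these $\sigma$, we find that the increments of the continuous part of $e$ are bounded by those of $C\ell$.

3.2. *The Erdmann condition without the maximum condition.* Let $f$, $L$ and $g$ be functions of $(t,x,u)\in\mathbf R\times X\times\mathbf R^m$, with values in $\mathbf R^n$, $\mathbf R$ and $\mathbf R^l$ respectively, where $X\subset\mathbf R^n$ is open. Put

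$$\mathscr H=p\cdot f-L-a\cdot g.$$

The abnormal case corresponds to $L=0$.

THEOREM 3.2. *Let $f$, $L$ and $g$ be $m$-regular in $u$. Let the arcs $x$, $p$ and the bounded measurable functions $u$, $a$ satisfy*

$$\dot x=\mathscr H_p,\quad-\dot p=\mathscr H_x,\quad\mathscr H_u=0,\quad a_ig_i=0\quad a.e.,$$

*and let $h(t)$ be the value of $p\cdot f-L$ along them. If $h$ agrees a.e. with a continuous function, then*

$$(3.3)\qquad h(t)-\int_0^t\mathscr H_t\,ds=\text{constant}\quad a.e.$$

*In particular, (3.3) holds whenever $u$ is continuous. If $h$ agrees a.e. with a function of bounded variation, then the left side of (3.3) agrees a.e. with a constant plus a jump function.*

*Proof.* Apply Theorem 3.1 with $z=(t,x,p)$ and $F=p\cdot f-L$, taking for $e$ the function with which $h$ agrees. The slope of $(u(t),a(t))$ is $(\mathscr H_t,-\dot p,\dot x)$. So almost everywhere

$$\dot e=\mathscr H_t-\dot p\cdot\dot x+\dot x\cdot\dot p=\mathscr H_t .$$

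Parts (b) and (c) now give the conclusions.

**4. Hamiltonian inclusions; example.**

4.1. *A chain rule for value functions.* With $F$ and $g$ as in § 3.1, put

$$U(z)=\{u:g_i(z,u)\le0,\ i=1,\dots,l\},\qquad\phi(z)=\max\{F(z,u):u\in U(z)\}.$$

We suppose:

(U$_1$) $U(z)$ is nonempty, and is bounded locally uniformly in $z$.

(U$_2$) For each $u\in U(z)$ there is a vector $b$ such that $\nabla_ug_i(z,u)\cdot b<0$ whenever $g_i(z,u)=0$.

The second hypothesis is the Mangasarian–Fromovitz condition. Under these hypotheses, J. Gauvin and F. Dubeau [**9**] proved that $\phi$ is locally Lipschitz, and that

$$(4.1)\qquad\partial\phi(z)\subset\operatorname{co}D(z),$$

where $D(z)$ is the set of slopes of those stationary pairs $(u,a)$ at $z$ in which $u$ is a maximizer and $a\ge0$.

THEOREM 4.1. *Let $F$ and $g$ be $(m-1)$-regular in $u$, and let* (U$_1$), (U$_2$) *hold. Then for every arc $z$ in $Z$ and almost every $t$,*

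$$\frac d{dt}\phi(z(t))=\zeta\cdot\dot z(t)\quad\text{for all }\zeta\in\partial\phi(z(t)).$$

*Proof.* The function $e=\phi\circ z$ is absolutely continuous. Fix $t\in(0,1)$ at which $\dot z$ and $\dot e$ exist and the conclusion of Theorem 2.1, with $k=1$, holds for each of the maps (3.2). Almost every $t$ qualifies. By (4.1), it suffices to consider the slope $\zeta$ of a pair $(u,a)$ in which $u$ is a maximizer. Let $I=\{i:g_i(z(t),u)=0\}$.

If $I$ is empty, then $a=0$, and $u\in U(z(s))$ for $s$ near $t$. So $e(s)-F(z(s),u)$ has a local minimum at $s=t$, which gives $\dot e=\zeta\cdot\dot z$.

If $I$ is not empty, (U$_2$) shows that the map (3.2) has $\operatorname{rank}\Theta_u\ge1$ at $u$. Multiplying (2.1) by $(1,-a_I)$ again gives $\dot e=\zeta\cdot\dot z$.

4.2. *Control sets depending on the state.* With the notation of § 3.2, let

$$U(t,x)=\{u:g(t,x,u)\le0\},$$

$$H(t,x,p)=\max\{p\cdot f(t,x,u)-L(t,x,u):u\in U(t,x)\}.$$

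When $L=0$, this is the Hamiltonian which [**5**] associates with the differential inclusion $\dot x\in f(t,x,U(t,x))$.

THEOREM 4.2. *Let $f$, $L$ and $g$ be $(m-1)$-regular in $u$, and let $U$ satisfy* (U$_1$), (U$_2$). *Then every pair of arcs satisfying* (1.3) *satisfies* (1.4). *In particular, if the data do not depend on $t$, then $H$ is constant along every solution of* (1.3).

*If $1<r<m-1$, there is an autonomous system with $n=1$ and $L=0$, satisfying* (U$_1$), (U$_2$) *and having data $r$-regular in $u$, for which $H$ is not constant along some solution of* (1.3).

*Remark.* Thus $C^1$ data suffice for one or two controls, but not for three.

*Proof of the first assertion.* The partial generalized gradient is contained in the projection of the full one [**6**, Proposition 2.3.16]. So for almost every $t$ there is a number $\kappa$ with $(\kappa,-\dot p,\dot x)\in\partial H(t,x,p)$. Theorem 4.1, with $z=(t,x,p)$, gives

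$$\frac d{dt}H(t,x(t),p(t))=\kappa-\dot p\cdot\dot x+\dot x\cdot\dot p=\kappa\quad\text{a.e.}$$

This is (1.4). In the autonomous case $\kappa=0$.

4.3. *Proof of the second assertion.* We need the following known form of Whitney's example [**18**].

LEMMA 4.1. *Let $\nu$ be an integer and $1<r<\nu$. There exist a curve $\Gamma:[0,1]\to\mathbf R^\nu$, Hölder continuous with exponent $1/r$, and an $r$-regular function $W$ on $\mathbf R^\nu$, such that $W(\Gamma(s))=s$ and all derivatives of $W$ of positive order less than $r$ vanish on $\Gamma$.*

*Proof.* Since $1<r<\nu$, the generalized von Koch curves of P. Assouad [**1**] provide a curve $\Gamma$ in $\mathbf R^\nu$ with

$$C^{-1}|s-s'|^{1/r}\le|\Gamma(s)-\Gamma(s')|\le C|s-s'|^{1/r}.$$

Prescribe at $\Gamma(s)$ the value $s$ and zero derivatives. Since $|s-s'|\le C^r|\Gamma(s)-\Gamma(s')|^r$, Whitney's extension theorem for Hölder classes [**16**, Chapter VI] yields $W$.

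Take $\nu=m-1$. Let $S\subset[0,1]$ be a Cantor set which contains $0$ and $1$ and has positive measure in every neighbourhood of $0$. Let the ball $\{|w|\le R\}$ contain $\Gamma$. On this ball, Taylor's formula at the nearest point of $\Gamma(S)$ gives

$$\operatorname{dist}(W(w),S)\le C\operatorname{dist}(w,\Gamma(S))^r .$$

Let $\Delta$ be the regularized distance to $\Gamma(S)$ [**16**, Chapter VI]. It is comparable to the distance, and off $\Gamma(S)$ it is smooth, with $|D^i\Delta|\le C_i\Delta^{1-i}$. Hence $|D^i(\Delta^r)|\le C_i'\Delta^{r-i}$, and $\Delta^r$ is $r$-regular. A large multiple $V$ of $\Delta^r$ therefore satisfies

$$(4.2)\qquad V(w)\ge\operatorname{dist}(W(w),S)\ \text{ for }|w|\le R,\qquad V=0\ \text{ on }\Gamma(S).$$

Let $X=(-1,2)$, $u=(v,w)\in\mathbf R\times\mathbf R^{m-1}$ and $f=v$. Define $U(x)$ by the four inequalities

$$v\le1-V(w)\pm(x-W(w)),\qquad v\ge-M,\qquad|w|^2\le R^2 .$$

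We take $M$ so large that $1-V(w)-|x-W(w)|>-M$ for all $x\in X$ and $|w|\le R$. Then (U$_1$) holds, and the constraint $v\ge-M$ is never active together with either of the first two. So (U$_2$) holds as well: use the vector $(1,-w)$ when $v=-M$, and otherwise $(-\lambda,-w)$ with $\lambda$ large.

By (4.2), the minimum of $V(w)+|x-W(w)|$ over the ball is $\operatorname{dist}(x,S)$. Consequently, for $p>0$,

$$H(x,p)=p\,\gamma(x),\qquad\text{where }\gamma(x)=1-\operatorname{dist}(x,S)>0,$$

and $\partial H(x,p)=p\,\partial\gamma(x)\times\{\gamma(x)\}$. Every point of $S$ is a limit of small gaps of $S$, so $\partial\gamma=[-1,1]$ on $S$.

Let $x$ solve $\dot x=\gamma(x)$, $x(0)=0$, and put

$$p(t)=\frac1{\gamma(x(t))}\exp\int_0^t\mathbf 1_S(x(s))\,ds .$$

For almost every $t$ with $x(t)\notin S$ we have $-\dot p=p\gamma'(x)$. When $x(t)\in S$, the function $\gamma\circ x$ is at its maximum, so $\dot p=p$ for almost every such $t$. Thus $(x,p)$ satisfies (1.3). But

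$$H(x(t),p(t))=\exp\int_0^t\mathbf 1_S(x(s))\,ds$$

is not constant. This completes the proof of Theorem 4.2.

**5. The Euler equation and the energy law.** We return to the setting of (1.1). By Hölder continuity with exponent $0$ we mean continuity.

THEOREM 5.1. *Let $L$ be $n$-regular in $v$. Then a Lipschitz extremal satisfies* (1.2) *if and only if its energy agrees a.e. with a continuous function. In particular, every $C^1$ extremal satisfies* (1.2).

THEOREM 5.2. *Let $n\ge1$, $r>1$ and $0\le\beta\le1$. The following are equivalent.*

(i) *For every $L$ which is $r$-regular in $v$, every extremal whose derivative is Hölder continuous with exponent $\beta$ satisfies* (1.2).

(ii) *Either $r\ge n$ or $r\beta>1$.*

*Remark.* It follows that for each integer $k\ge1$, the Euler equation implies the Erdmann condition for all $C^k$ Lagrangians and all $C^1$ extremals exactly when $n\le k$.

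The continuity hypothesis in Theorem 5.1 cannot be dropped, even for polynomial $L$. For $L=(v^2-1)^2$, any arc with slopes $0$ and $1$ is an extremal, and its energy jumps between $-1$ and $0$ [**17**]. Theorem 3.2 shows that, for $L$ as in Theorem 5.1 and a Lipschitz extremal with energy of bounded variation, jumps are the only way in which (1.2) can fail.

*Proof of Theorem* 5.1. Necessity is clear. Sufficiency is Theorem 3.2 with $m=n$, $f=u$ and no constraints, since then $\mathscr H_t=-L_t$.

*Proof of Theorem* 5.2. If $r\ge n$, Theorem 5.1 gives (i). Suppose next that $r\beta>1$, and let $x$ be an extremal as in (i). The function

$$G(t,v)=p(t)\cdot v-L(t,x(t),v)+\int_0^tL_t(s,x(s),\dot x(s))\,ds$$

is $C^1$. By (1.1), both $G_t$ and $G_v$ vanish at $(t,\dot x(t))$. We must show that $e(t)=G(t,\dot x(t))$ is constant.

On an interval $J$ of length $\tau$, the velocity $\dot x$ remains in a cube $Q$ of side $C\tau^\beta$. As $\tau\to0$, we have $G_t=o(1)$ on $J\times Q$, uniformly in $J$. Let $P^t$ be the Taylor polynomial of $G(t,\cdot)$ at $\dot x(t)$, of the largest degree less than $r$. Then $e(t)$ is a critical value of $P^t$ on $Q$, and for $s,t\in J$,

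$$\|P^s-P^t\|_Q\le o(\tau)+C\tau^{r\beta}=o(\tau).$$

By Lemma 2.1, $e(J)$ is a union of $N$ sets of diameter $o(\tau)$. Since $e$ is continuous, $e(J)$ is an interval, and so its length is $o(\tau)$. Hence $e$ is constant, and (i) holds.

Finally, suppose that $r<n$ and $r\beta\le1$. Take $\Gamma$ and $W$ from Lemma 4.1 with $\nu=n$, and put

$$L(v)=-W(v),\qquad x(t)=\int_0^t\Gamma(s)\,ds .$$

Then (1.1) holds with $p=0$, and $\dot x$ is Hölder continuous with exponent $1/r\ge\beta$. The energy is $h(t)=t$, although $L$ is autonomous. So (i) fails.

We close with Noether's theorem for extremals having no second derivative.

COROLLARY 5.1. *Let $L$ be $n$-regular in $v$. Suppose that the $C^1$ functions $\tau(t,x)$, $\xi(t,x)$ and $B(t,x)$ satisfy the invariance identity*

$$L_t\tau+L_x\cdot\xi+L_v\cdot(\mathscr D\xi-v\,\mathscr D\tau)+L\,\mathscr D\tau=\mathscr DB,\qquad\mathscr D=\partial_t+v\cdot\nabla_x .$$

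*Then $p\cdot\xi-h\tau-B$ is constant along every $C^1$ extremal.*

*Proof.* By (1.1) and Theorem 5.1, $p$ and $h$ are $C^1$, with $\dot p=L_x$ and $\dot h=-L_t$. The derivative of $p\cdot\xi-h\tau-B$ is therefore the difference of the two sides of the identity.
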